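# Constrained Control Scheduling over Matroids: Tight Bounds for Positive Systems with One-Sided Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control schedule fixes in advance which actuators may act at each time. This work studies how well the largest achievable reduction of an LQG cost can be approximated when the schedule obeys $P$ matroid constraints and each input lies in an interval containing zero. For positive systems with one-sided inputs and every fixed $\epsilon>0$, a randomized polynomial-time algorithm finds a schedule and a state feedback with expected ratio $(1-\epsilon)/2$ for one matroid and $(1-\epsilon)/(P+2)$ for $P$ matroids. The benchmark is the best schedule under its best nonlinear feedback. These ratios involve no system parameter, although the objective need not be $\alpha$-supermodular for any $\alpha>0$. Improving on $1/2$ is NP-hard. For other linear systems, under a mild condition on the noise means, the ratios are divided by a cancellation index $\nu$, and the time is polynomial for fixed $\nu$. For noiseless positive systems, fixed $P$, and $M$ state bounds met by the uncontrolled trajectory, we obtain the ratio $\Omega(\log\log M/\log M)$ and matching NP-hardness. Finally, LQG scheduling with unrestricted inputs is NP-hard to approximate within $N^{-1/2+\epsilon}$ over a horizon $N$, even with two states and one matroid.

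## I. INTRODUCTION

Limits on energy, communication, and personnel often prevent a controller from using all of its actuators at all times. Many such limits can be written as intersections of matroids, and choosing a schedule that respects them is a basic problem of sparse control [1], [2].

Chamon, Amice, and Ribeiro [1] showed that greedy search is $\alpha/(\alpha+P)$-optimal for $\alpha$-supermodular objectives over $P$ matroids, and related $\alpha$ to eigenvalue ratios of the LQG problem. They left two questions open. The first is whether a guarantee can be independent of the system, which they considered unlikely in general [1, Remark 1]. The second is how to account for state and actuation constraints.

Existing tools do not answer these questions. The classical ratio $1/(1+P)$ [3] and its recent improvements [4] need exact supermodularity. Guarantees based on submodularity ratios [5], [6] deteriorate with conditioning. Hardness results for sensor selection and experimental design [7], [8] concern the cost itself, in growing dimension, rather than its reduction. Moreover, once inputs saturate, the Riccati recursion no longer evaluates even a single schedule. Approximation schemes for such stochastic programs are known for scalar states [9], and with an additive error proportional to the horizon when the problem parameters are bounded [10], [11].

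This paper addresses both questions by measuring how much the inputs can cancel one another (Section II). We build a convex relaxation, round it over $P$ matroids, and solve it over nonlinear feedback policies (Section III). This gives a guarantee under interval constraints that depends only on $P$ and a cancellation index, in polynomial time when that index and the accuracy are fixed (Theorem 1). The index equals one for positive systems with one-sided inputs, however unstable or ill-conditioned. For these systems we also treat state bounds, provided there is no noise and the uncontrolled trajectory satisfies them (Theorem 2). Section V proves matching hardness for positive systems (Theorem 3). It also confirms the suspicion of [1] that no constant ratio exists in general unless $\mathrm{P}=\mathrm{NP}$ (Theorem 4).

Several ingredients have precedents. The relaxation resembles those used in machine scheduling [12], [13], and nonnegativity is known to remove conditioning from least squares algorithms [14]. The rounding modifies that of [15], to which we add a bound on pairwise correlations. Recursive simulation of gradients appears in [10], [11], and doubled marginal prices come from online allocation [16], [17]. The main new step is to use the online rule as the oracle of a Frank–Wolfe iteration [18]. The number of rounds, and hence the depth of simulation, then depends only on the cancellation index and the accuracy. State bounds are handled by the sorted alteration of [19], and our reduction for positive systems adapts Feige's partition systems [20].

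**Remark 1.** As in [1], all ratios refer to the *reduction* in cost. Guarantees hold in expectation over the randomness of the algorithm. Running times count arithmetic operations, Gaussian draws, and matroid independence queries. Finite-dimensional convex programs are regarded as solvable in polynomial time, and their numerical error is not tracked.

## II. PROBLEM FORMULATION

Let $\mathcal V_0,\dots,\mathcal V_{N-1}$ be disjoint sets of inputs. Number their union $\{1,\dots,m\}$ in order of time, and let $k(i)$ be the time of input $i$. Under a schedule $\mathcal S$, the state $x_k\in\mathbb R^n$ follows
$$
x_{k+1}=A_kx_k-\sum_{i\in\mathcal S\cap\mathcal V_k}b_iu_i+w_k,\qquad u_i\in U_i, \tag{1}
$$
where $U_i$ is a closed, possibly unbounded, interval containing $0$. The vectors $x_0,w_0,\dots,w_{N-1}$ are independent and Gaussian, with nonzero means and singular covariances allowed. The system is *noiseless* if all covariances vanish. For $Q_k\succeq0$ and $r_i>0$, let
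$$
V^\star(\mathcal S)=\inf\ \mathbb E\Big[\sum_{k=0}^Nx_k^\top Q_kx_k+\sum_{i\in\mathcal S}r_iu_i^2\Big],
$$
where each $u_i$ ranges over measurable functions of $x_0,\dots,x_{k(i)}$ with values in $U_i$. Given the independent sets $\mathcal I_1,\dots,\mathcal I_P$ of $P$ matroids, we wish to solve
$$
F^\star=\max_{\mathcal S\in\mathcal I_1\cap\dots\cap\mathcal I_P}F(\mathcal S),\qquad F(\mathcal S)=V^\star(\emptyset)-V^\star(\mathcal S). \tag{PI}
$$
The problem in [1] has $U_i=\mathbb R$ and objective $J=-F$. We discard inputs that are infeasible on their own, so that $\Gamma:=\max_iF(\{i\})\le F^\star$.

Let $y=(y_0,\dots,y_N)$ be the uncontrolled trajectory. Let $a_i$ be the impulse response of input $i$: it vanishes up to time $k(i)$, equals $b_i$ at time $k(i)+1$, and then evolves through the $A_k$. With $\langle a,a'\rangle=\sum_ka_k^\top Q_ka'_k$ for trajectories $a,a'$, define
$$
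K_{ij}=\langle a_i,a_j\rangle+r_i\mathbf 1\{i=j\},\qquad d_i=K_{ii},\qquad c_i=\mathbb E\big[\langle a_i,y\rangle\mid y_0,\dots,y_{k(i)}\big].
$$
Each $c_i$ is an explicit affine function of $y_{k(i)}$. Throughout, $\|u\|^2=u^\top Ku$. A square-integrable random vector is *causal* if its $i$-th entry is a function of $y_0,\dots,y_{k(i)}$.

**Proposition 1.** *A causal $u$ can be implemented by state feedback, and it reduces the cost by*
$$
G(u)=\mathbb E\big[2c^\top u-\|u\|^2\big].
$$
*Moreover, $F(\mathcal S)$ is the supremum of $G$ over causal $u$ supported on $\mathcal S$ with values in $U=\prod_iU_i$.*

*Proof.* Since $x=y-\sum_iu_ia_i$, the histories of $x$ and $y$ determine each other under any feedback. Expand the cost and condition each term $u_i\langle a_i,y\rangle$ on the history up to time $k(i)$. Inputs that are not square-integrable have infinite cost. ∎

**Definition 1.** A number $\nu\ge1$ is a *cancellation index* if
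$$
\sum_{i,j}|K_{ij}u_iv_j|\le\nu\,\|u\|\,\|v\|\qquad\text{for all }u,v\in U. \tag{2}
$$

Our algorithms take such a $\nu$ as input. Since $K\succeq\operatorname{diag}(r_i)$, one valid choice is the spectral norm of the matrix with entries $|K_{ij}|/\sqrt{r_ir_j}$. It tends to one as the $r_i$ grow, which is the favorable regime of [1]. A second regime puts no condition on the size of the $r_i$.

**Definition 2.** An instance is *positive* if all $A_k$, $b_i$, $Q_k$, $\mathbb Ex_0$, and $\mathbb Ew_k$ are entrywise nonnegative and the inputs are one-sided, that is, $U_i\subseteq[0,\infty)$.

In a positive instance every product in (2) is nonnegative, so $\nu=1$ by the Cauchy–Schwarz inequality. The river spill model of [1] is positive once its agents can only remove contaminant.

Positivity does not imply approximate supermodularity. Take a noiseless system with $N=1$, $A_0=Q_1=I$, $U_i=[0,\infty)$, small equal $r_i$, and
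$$
x_0=(3,1,0),\quad b_1=(1,1,1),\quad b_2=(1,0,0),\quad b_3=(0,1,0).
$$
Under the schedule $\{1\}$, the optimal action is $u_1\approx4/3$. The second state becomes negative, so adding input 3 gains nothing. Under $\{1,2\}$ we have $u_1\approx1/2$, and adding input 3 gains a positive amount. Hence $J$ is not $\alpha$-supermodular for any $\alpha>0$.

The following condition prevents all the gain from coming from extremely rare events.

**Assumption 1.** For each $i$, either $c_i$ is deterministic, or $\mathbb Ec_i=0$, or $U_i$ extends at least as far in the direction of $\mathbb Ec_i$ as in the opposite direction.

It holds for positive instances, for noiseless systems, for zero-mean $x_0$ and $w_k$, and for symmetric intervals.

## III. WHAT CAN REPLACE SUPERMODULARITY?

### A. A convex relaxation

Let $\mathcal P$ be the intersection of the independence polytopes of the $P$ matroids. Set $\beta=1$ if $P=1$, and $\beta=2$ otherwise. For $\theta\in[0,1]^m$, write $v\in\theta U$ if $v_i\in\theta_iU_i$ for all $i$, and let
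$$
D(\theta,v)=\sum_{i:\theta_i>0}d_iv_i^2/\theta_i .
$$
The pairs with $v\in\theta U$ form a convex set, on which $D$ is convex. Consider
$$
R^\star=\sup_{\theta\in\Theta,\ v\in\theta U\text{ causal}}R(\theta,v),\qquad R(\theta,v)=\mathbb E\big[2c^\top v-\chi D(\theta,v)-\omega\|v\|^2\big]. \tag{PII}
$$
We use two settings of the parameters:

- *Scheduling:* $\Theta=\mathcal P/P$, $\chi=1$, and $\omega=\beta\nu$.
- *Control:* $\Theta=\{\mathbf 1\}$, $\chi=0$, and $\omega=1$, so that $R=G$.

**Proposition 2.** *In the scheduling setting, $R^\star\ge F^\star/[\nu(P+\beta)]$.*

*Proof.* Let $u$ be a policy for a feasible schedule $\mathcal S$. Take $\theta=\mathbf 1_{\mathcal S}/P$ and $v=u/[\nu(P+\beta)]$, so that $v\in\theta U$. By (2), $D(\theta,v)=P\sum_id_iv_i^2\le P\nu\|v\|^2$. Thus
$$
R(\theta,v)\ge\mathbb E\big[2c^\top v-\nu(P+\beta)\|v\|^2\big]=\frac{G(u)}{\nu(P+\beta)}.\qquad∎
$$

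### B. Rounding over several matroids

Because the cost is quadratic, a rounding procedure only needs to control single elements and pairs.

**Proposition 3.** *Given $\theta\in\mathcal P/P$, one can sample in polynomial time a feasible schedule $\mathcal S$ such that*
$$
\Pr[i\in\mathcal S]=\theta_i,\qquad\Pr[i,j\in\mathcal S]\le\beta\,\theta_i\theta_j\quad(i\ne j).
$$

*Proof.* For $P=1$, this is the negative correlation property of randomized swap rounding [21]. Let $P\ge2$.

We first construct, for $z\in\mathcal P$ and each $i$ with $z_i>0$, a vector $\delta^i$ with $0\le\delta^i\le z$ and $\delta^i_i=z_i$. It will satisfy two further conditions: $z-\delta^i$ lies in the polytope of every matroid contracted by $i$, and
$$
\sum_iz_i\delta^i_j\le Pz_j\qquad\text{for all }j. \tag{3}
$$

Fix matroid $p$ and write $z=\sum_l\mu_l\mathbf 1_{B_l}$ as a convex combination of independent sets. Extend each $B_l$ to a basis $\hat B_l$. By basis exchange [22, Cor. 39.12a], there are bijections $\pi_{ll'}:\hat B_l\to\hat B_{l'}$ that fix common elements and make $\hat B_{l'}-\pi_{ll'}(i)+i$ a basis. Define $\delta^{p,i}$ by
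$$
z-\delta^{p,i}=\sum_{l:\,i\in B_l}\ \sum_{l'}\frac{\mu_l\mu_{l'}}{z_i}\,\mathbf 1_{B_{l'}\setminus\{\pi_{ll'}(i)\}} .
$$
Each set on the right omits $i$ and stays independent when $i$ is added. Injectivity of $\pi_{ll'}$ gives $\sum_iz_i\delta^{p,i}_j\le z_j$. The entrywise maximum $\delta^i=\max_p\delta^{p,i}$ therefore has all the required properties.

Now start from $\mathcal S=\emptyset$ and $z=P\theta$. While $z\ne0$, pick one of the following events, for $i$ and $j$ in the support of $z$, with probability proportional to its weight.

- *Accept $i$*, with weight $z_i$. Add $i$ to $\mathcal S$, contract it in every matroid, and replace $z$ by $z-\delta^i$.
- *Discard $j$*, with weight $P-\sum_iz_i\delta^i_j/z_j$, which is nonnegative by (3). Set $z_j=0$.

Each step shrinks the support of $z$ and keeps $\mathcal S$ feasible. If $\Lambda$ is the total weight and $z'$ is the next vector, then $\mathbb Ez'_j=(1-P/\Lambda)z_j$.

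By induction on the size of the support, the process started at $z$ accepts $j$ with probability
$$
\frac{z_j}{\Lambda}+\frac{\mathbb Ez'_j}{P}=\frac{z_j}{P}.
$$
A second induction, using $z'\le z$, shows that it accepts $i$ and later $j$ with probability at most
$$
\frac{z_i}{\Lambda}\cdot\frac{z_j}{P}+\frac{\mathbb E[z'_iz'_j]}{P^2}\le\frac{z_iz_j}{\Lambda P}+\Big(1-\frac P\Lambda\Big)\frac{z_iz_j}{P^2}=\frac{z_iz_j}{P^2}.
$$
Adding the two orders completes the proof. ∎

**Corollary 1.** *Let $(\theta,v)$ be feasible in the scheduling setting. Draw $\mathcal S$ from Proposition 3, independently of $y$, and set $u_i=v_i/\theta_i$ on $\mathcal S$ and $u_i=0$ elsewhere. Then $u\in U$ and $\mathbb E_{\mathcal S}G(u)\ge R(\theta,v)$.*

*Proof.* We have $\mathbb E_{\mathcal S}u=v$ and, by (2),
$$
\mathbb E_{\mathcal S}\|u\|^2\le D(\theta,v)+\beta\sum_{i\ne j}|K_{ij}v_iv_j|\le D(\theta,v)+\beta\nu\|v\|^2.\qquad∎
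$$

### C. Solving the relaxation over feedback policies

Problem (PII) is convex but infinite-dimensional. Its gradient at a policy can be estimated by simulating that policy, so each gradient step adds a level of nested simulation. To remain in polynomial time, we need a number of steps that does not grow with the instance.

The following rule makes this possible. Given $\theta$, a vector $g\in\mathbb R^m$, and $\lambda>0$, set for $i=1,\dots,m$
$$
\hat v_i=\operatorname{proj}_{\theta_iU_i}\left(\frac{g_i-2\lambda\sum_{j<i}K_{ij}\hat v_j}{d_i(\chi/\theta_i+2\lambda)}\right), \tag{4}
$$
with $\hat v_i=0$ if $\theta_i=0$. If $g$ is causal, so is $\hat v$. We compare this rule with the value
$$
\psi(\theta,g)=\max_{z\in\theta U}\ \big[2g^\top z-\chi D(\theta,z)-4\lambda\nu^2\|z\|^2\big]\ \ge0, \tag{5}
$$
which is computed with full knowledge of $g$.

**Lemma 1.** *For every $g$, $\ 2g^\top\hat v-\chi D(\theta,\hat v)-\lambda\|\hat v\|^2\ge\psi(\theta,g)$.*

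*Proof.* Let $p_i=\sum_{j\le i}K_{ij}\hat v_j$. Equation (4) is the first-order condition for $\hat v_i$ to maximize the concave function $s\mapsto2g_is-\chi d_is^2/\theta_i-4\lambda p_is$ over $\theta_iU_i$. Summing over $i$ gives, for every $z\in\theta U$,
$$
2g^\top\hat v-\chi D(\theta,\hat v)-4\lambda p^\top\hat v\ \ge\ 2g^\top z-\chi D(\theta,z)-4\lambda p^\top z .
$$
Symmetry of $K$ gives $p^\top\hat v\ge\|\hat v\|^2/2$. By (2),
$$
4p^\top z\le4\nu\|\hat v\|\|z\|\le\|\hat v\|^2+4\nu^2\|z\|^2 .
$$
Substituting both bounds proves the claim. ∎

Ignorance of the future thus affects only the term weighted by $\lambda$. In a Frank–Wolfe step, that term is of second order in the step size.

**Algorithm 1.** Start from $v^0=0$ and any $\theta^0\in\Theta$. For $t=0,\dots,T-1$, let $\gamma=2/(t+2)$ and $\lambda=\omega\gamma$, and do the following.

1. Draw and store $L$ independent copies of the noise sequence. Let $y^{k,l}$ agree with $y$ up to time $k$ and be driven by copy $l$ afterwards. Define the causal function
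$$
g_i(y)=c_i(y)-\frac{(1-\gamma)\omega}{L}\sum_{l=1}^L\big(Kv^t(y^{k(i),l})\big)_i .
$$
2. Find $\hat\theta\in\Theta$ that approximately maximizes $\mathbb E_y\psi(\theta,g(y))$.
3. Let $\hat v$ be the policy (4) for $\hat\theta$ and $g$.
4. Set $(\theta^{t+1},v^{t+1})=(1-\gamma)(\theta^t,v^t)+\gamma(\hat\theta,\hat v)$.

Each policy is stored as a recursive procedure, and every iterate is feasible for (PII). Averaging $g$ over the copies drawn in step 1 gives
$$
\bar g_i=c_i-(1-\gamma)\omega\,\mathbb E_y\big[(Kv^t)_i\mid y_0,\dots,y_{k(i)}\big].
$$
From now on, $\mathbb E$ also averages over the samples drawn by the algorithm.

**Lemma 2.** *Let Assumption 1 hold and $\delta\in(0,1)$. For some $L=(2m\nu T)^{O(T)}/\delta^2$, step 2 can be carried out with $L$ further samples of $y$ so that, in every round and for every fixed $\theta^\circ\in\Theta$,*
$$
2\,\mathbb E\big|(g-\bar g)^\top\hat v\big|+\mathbb E\psi(\theta^\circ,g)-\mathbb E\psi(\hat\theta,g)\le\delta\Gamma .
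$$

*Proof.* See the appendix. ∎

**Proposition 4.** *In either setting, under Assumption 1, Algorithm 1 achieves*
$$
\mathbb ER(\theta^T,v^T)\ge\Big(1-\frac{16\nu^2}{T+2}\Big)R^\star-\delta\Gamma .
$$
*Running the algorithm, and evaluating $v^T$ along a trajectory, take time $(2mnNP\nu T/\delta)^{O(T^2)}$.*

*Proof.* Fix a feasible pair $(\theta^\circ,v^\circ)$. Multiply $v^\circ$ by the best factor in $[0,1]$, and call the resulting value $R^\circ$. Optimality of this factor gives
$$
\omega\,\mathbb E\|v^\circ\|^2\le R^\circ. \tag{6}
$$

Write $R_t=\mathbb ER(\theta^t,v^t)$. Every causal $z$ satisfies
$$
\mathbb E[\bar g^\top z]=\mathbb E\big[c^\top z-(1-\gamma)\omega z^\top Kv^t\big].
$$
Expanding $\|v^{t+1}\|^2$ and using the convexity of $D$, we obtain
$$
R_{t+1}\ge(1-\gamma)R_t+\omega\gamma(1-\gamma)\mathbb E\|v^t\|^2+\gamma B, \tag{7}
$$
where $B=\mathbb E[2\bar g^\top\hat v-\chi D(\hat\theta,\hat v)-\lambda\|\hat v\|^2]$.

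Lemmas 1 and 2 give $B+\delta\Gamma\ge\mathbb E\psi(\theta^\circ,g)$. Insert $z=v^\circ$ in (5). Since $v^\circ$ does not depend on the samples, $g$ may then be replaced by $\bar g$. Therefore
$$
\begin{aligned}
B+\delta\Gamma&\ge R^\circ+\omega\,\mathbb E\big[\|v^\circ\|^2-2(1-\gamma)(v^\circ)^\top Kv^t\big]-4\lambda\nu^2\mathbb E\|v^\circ\|^2\\
&\ge R^\circ-\omega(1-\gamma)^2\mathbb E\|v^t\|^2-4\gamma\nu^2R^\circ,
\end{aligned}
$$
by completing the square and applying (6). After substitution in (7), the coefficient of $\mathbb E\|v^t\|^2$ is nonnegative. Hence $e_t=R^\circ-R_t-\delta\Gamma$ satisfies
$$
e_{t+1}\le(1-\gamma)e_t+4\gamma^2\nu^2R^\circ .
$$
Induction gives $e_t\le16\nu^2R^\circ/(t+2)$ for $t\ge1$. Now let $R^\circ\to R^\star$.

One evaluation of $v^{t+1}$ uses at most $NL+1$ evaluations of $v^t$, which gives the time bound. ∎

## IV. NEAR-OPTIMAL CONSTRAINED SCHEDULING

### A. Actuation constraints

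**Theorem 1.** *Consider (PI) under Assumption 1, with a given cancellation index $\nu$, and let $\epsilon\in(0,1)$. A randomized algorithm returns a feasible schedule $\mathcal S$ and a feedback $u$ for it, always satisfying $u_i\in U_i$, such that*
$$
\mathbb EF(\mathcal S)\ \ge\ \mathbb EG(u)\ \ge\ \frac{1-\epsilon}{\nu(P+\beta)}\,F^\star .
$$
*The algorithm and the feedback run in time $(2mnNP\nu/\epsilon)^{O(\nu^4/\epsilon^2)}$. In particular, for every positive instance the ratio is $(1-\epsilon)/2$ if $P=1$, and $(1-\epsilon)/(P+2)$ otherwise.*

For positive instances, the certificate is thus essentially the ratio $1/(1+P)$ of supermodular greedy search. It requires neither diminishing returns nor a way to evaluate $F$ exactly.

*Proof.* Apply Proposition 4 in the scheduling setting with $T=\lceil32\nu^2/\epsilon\rceil$ and $\delta=\epsilon/[2\nu(P+\beta)]$. Round the result by Corollary 1. Conclude with Proposition 2 and $\Gamma\le F^\star$. ∎

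The control setting yields an approximation scheme for input-constrained LQG control itself.

**Corollary 2.** *Under the same assumptions and time bound, for any given schedule $\mathcal S$ one can compute an admissible feedback with $\mathbb EG(u)\ge(1-\epsilon)F(\mathcal S)$.*

*Proof.* Keep only the inputs in $\mathcal S$, so that $\Gamma\le F(\mathcal S)=R^\star$. Apply Proposition 4 with the same $T$ and $\delta=\epsilon/2$. ∎

**Remark 2.** The exponent in Theorem 1 is large, but one round already gives a constant ratio for positive instances. With $T=1$ we have $g=c$ and $\lambda=\beta$, so the feedback is the explicit saturated recursion (4), without simulation. For a feasible schedule $\mathcal S$ with policy $u$, take $\theta=\mathbf 1_{\mathcal S}/P$ and $z=u/(P+4\beta)$ in (5). Lemmas 1 and 2 and Corollary 1 then give the ratio $(1-\epsilon)/(P+4\beta)$, in time polynomial in $1/\epsilon$ as well.

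### B. State constraints

Nondegenerate Gaussian noise violates any hard bound on the state with positive probability, so we now take the system to be noiseless. We impose entrywise bounds $\underline x_k\le x_k\le\overline x_k$. We assume that $y$ satisfies them, since otherwise $V^\star(\emptyset)$ is infinite.

In a positive instance $x\le y$, so the upper bounds always hold. The lower bounds take the form
$$
Hu\le h,\qquad H\in\mathbb R_{\ge0}^{M\times m},\quad h\in\mathbb R^M_{\ge0}. \tag{8}
$$
Limits on the total amount dispensed by an agent have the same form.

Let $\bar u_i$ be the supremum of the feasible actions of input $i$ acting alone. Delete the inputs with $\bar u_i=0$, and then the rows with $h_j=0$, which have become empty. Define
$$
\Delta=\max\Big\{16,\ \max_i\sum_{j:H_{ji}>0}\bar u_iH_{ji}/h_j\Big\}\le\max\{16,M\}.
$$

**Theorem 2.** *For noiseless positive instances of (PI) with the additional constraints (8), a randomized polynomial-time algorithm returns a schedule and inputs that always satisfy all constraints and achieve*
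$$
\mathbb EG(u)\ge\Omega\Big(\frac{\log\log\Delta}{P\log\Delta}\Big)F^\star .
$$

*Proof.* Maximize $R=2c^\top v-D(\theta,v)-\|v\|^2$ subject to $\theta\in\mathcal P/(4P)$, $0\le v_i\le\theta_i\bar u_i$, and $Hv\le h$. This is a finite convex program. As in Proposition 2, the choice $\theta=\mathbf 1_{\mathcal S}/(4P)$ and $v=u/(4P+1)$ shows that $R\ge F^\star/(4P+1)$.

Ignore inputs with $\theta_i=0$. Form a set $\mathcal X$ by including each $i$ independently with probability $\theta_i$. We prune $\mathcal X$ in two ways.

First, we use contention resolution [23]. If $\theta$ lies in $\rho$ times the polytope of a matroid, this procedure selects in polynomial time an independent subset of $\mathcal X$ that retains each sampled element with conditional probability at least $1-\rho$. Apply it to every matroid with $\rho=1/(4P)$. A sampled element is rejected by some matroid with probability at most $1/4$.

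Second, define the sizes $s_{ji}=H_{ji}v_i/(\theta_ih_j)\in[0,1]$, which satisfy $\sum_i\theta_is_{ji}\le1$. Let $a\ge3$ be the smallest integer with $\zeta:=(e/a)^a\le1/(4\Delta)$, so that $a=O(\log\Delta/\log\log\Delta)$. In each row $j$, order the inputs by increasing size. Reject $i$ if $s_{ji}>0$ and its predecessors in $\mathcal X$ have total size above $a$.

This total is independent of whether $i$ is sampled. It is a sum of independent terms in $[0,s_{ji}]$, with mean at most one. By the Chernoff bound, it exceeds $a$ with probability at most $\zeta^{1/s_{ji}}\le\zeta s_{ji}$, where we used $\zeta\le1/e$. Summing over the rows, a sampled element is rejected with probability at most $\zeta\Delta\le1/4$.

Let $\mathcal S$ consist of the survivors, and set $u_i=v_i/(\tau\theta_i)$ on $\mathcal S$, where $\tau=a+1$. In each row, considering the last survivor of positive size shows that the total surviving size is at most $\tau$. Hence $Hu\le h$. Finally, $\Pr[i\in\mathcal S]\ge\theta_i/2$, $\mathcal S\subseteq\mathcal X$, and $c$ and $K$ are nonnegative. Therefore
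$$
\mathbb EG(u)\ge\frac{c^\top v}{\tau}-\frac{D(\theta,v)+\|v\|^2}{\tau^2}\ge\frac R{2\tau}\ge\frac{F^\star}{10P\tau}.\qquad∎
$$

## V. LIMITS OF APPROXIMATION

### A. Positive systems

**Theorem 3.** *Consider noiseless positive instances with $A_k=I$, diagonal $Q_k\succ0$, $U_i=[0,1]$, and the single matroid that allows one input per time step.*

1. *For every $\epsilon>0$, it is NP-hard to achieve the ratio $1/2+\epsilon$.*
2. *There is a constant $C$ such that, under the $M=n$ constraints $x_N\ge0$, it is NP-hard to achieve the ratio $C\log\log M/\log M$ for large $M$.*

*Proof.* A Label Cover instance is a bipartite multigraph with a map $\pi_e:\Sigma\to\Sigma$ on each edge. A labeling satisfies an edge if its map sends the left label to the right label. By [24], for instances with at most $s$ vertices, edges, and labels, it is NP-hard to distinguish two cases: all edges can be satisfied, or at most a fraction $\eta=(\log s)^{-3}$ can. Let $t$ be the largest power of two not exceeding $\log s/\log\log s$.

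*Tuples.* Fix a prime $q\in[s,2s]$. Pick a right vertex with probability proportional to its degree, and list its edges cyclically as $e_0,\dots,e_{q-1}$. Pick independent uniform $\kappa,\kappa'\in\mathbb Z_q$ and form the tuple $(e_{\kappa+j\kappa'})_{j=1}^t$. Write $v_j$ and $\pi_j$ for the left endpoint and the map of its $j$-th edge.

Given left labels $\sigma_v$, call a tuple *separated* if the $t$ labels $\pi_j(\sigma_{v_j})$ are distinct. Given the right vertex, any two positions are independent, and each edge has at most twice its uniform probability. So two positions yield the same label with probability at most twice the frequency of the most common projected label at that vertex. In the second case, these frequencies average at most $\eta$. A tuple then fails to be separated with probability at most $t^2\eta\le1/t$.

*Hash functions.* Independently draw $f=f_2\circ f_1$. Here $f_1:\Sigma\to\mathbb F_{t^2}$ comes from a polynomial-size family with collision probability at most $t^{-2}$. The map $f_2:\mathbb F_{t^2}\to\{1,\dots,t\}$ has uniform, $t$-wise independent values. Polynomials of degree below $t$, followed by a fixed $t$-to-one map, provide such a family of size $t^{2t}\le s^2$.

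*The system.* Create one state coordinate for each outcome of all these choices, so that $s\le n\le s^{O(1)}$. Let $Q_N$ be the diagonal matrix of their probabilities, and take $x_0=\mathbf 1$ and $w_k=0$. Create one time step for each left vertex $v$, with inputs $(v,\sigma)$ for $\sigma\in\Sigma$. At each coordinate, set
$$
b_{(v,\sigma)}=\#\{j:\ v_j=v,\ f(\pi_j(\sigma))=j\}.
$$
Finally, set $r_i=1/(tN)$ and $Q_k=Q_N/(tN)$ for $k<N$.

A schedule with its actions defines labels $\sigma_v$ and amplitudes $u_v\ge0$. An idle step receives any label and amplitude zero. The final state is $1-X$, where
$$
X=\sum_{j=1}^tu_{v_j}\mathbf 1\{f(\pi_j(\sigma_{v_j}))=j\}.
$$

*First case.* Use a labeling that satisfies all edges, with unit amplitudes. Then $X=1$ at every coordinate, and all states remain in $[0,1]$. Hence $F^\star\ge1-1/t$, with or without the state constraints.

*Second case.* Any cost reduction is at most $\mathbb E[2X-X^2]+1/t$, where $\mathbb E$ averages over coordinates. Since $2X-X^2\le1$, tuples that are not separated contribute at most $1/t$.

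Fix a separated tuple. Let $m_1$ and $m_2\ge m_1^2$ be the averages of $u_{v_j}$ and $u_{v_j}^2$ over $j$. Then $\mathbb E_fX=m_1$ and
$$
\mathbb E_fX^2\ge m_2+(1-t^{-2})(m_1^2-m_2/t)\ge(2-2/t)\,m_1^2 .
$$
Thus $\mathbb E_f[2X-X^2]\le1/(2-2/t)\le1/2+1/t$. It follows that $F^\star\le1/2+3/t$, which proves part 1.

For a separated tuple, some $f_1$ is injective on its $t$ labels, and some $f_2$ then sends the $j$-th label to $j$ for every $j$. At that coordinate $X=tm_1$. The constraint $x_N\ge0$ therefore forces $m_1\le1/t$, so that $F^\star\le4/t$. Since $t=\Theta(\log M/\log\log M)$, part 2 follows. ∎

**Remark 3.** The order $1/P$ in Theorem 1 is also optimal. Take a noiseless system with $N=1$, $A_0=Q_1=I$, $x_0=\mathbf 1$, $r_i=1$, $U_i=[0,1]$, and coordinate vectors $b_i$. Then $F(\mathcal S)=|\mathcal S|/2$, so positive instances include $P$-dimensional matching. For large $P$, that problem has no polynomial-time ratio $(12+\epsilon)/P$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [25].

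### B. Two-sided inputs

**Theorem 4.** *Let $\epsilon>0$. With $n=2$ states, $U_i=\mathbb R$, and one partition matroid, it is NP-hard to achieve the ratio $N^{-1/2+\epsilon}$ in each of the following cases:*

1. *There are no state constraints, $x_0$ and the $w_k$ have zero mean, and all covariances and all $Q_k$ are positive definite.*
2. *The system is noiseless, has cancellation index $1+\epsilon$, and is subject to state bounds that $y$ satisfies.*

Part 1 shows that the problem of [1] is not in APX unless $\mathrm{P}=\mathrm{NP}$. All matrices in its proof are nonnegative, so one-sidedness cannot be dropped from Definition 2. Part 2 shows that positivity in Theorem 2 cannot be replaced by a cancellation index close to one.

*Proof.* Take a graph on the vertices $\{1,\dots,\ell\}$. Divide $N=\ell^2$ time steps into $\ell$ consecutive blocks of length $\ell$, with a single input $(v,j)$ at step $j$ of block $v$. For each edge $\{v,j\}$, allow at most one of $(v,j)$ and $(j,v)$. Call a block *complete* if all of its inputs are scheduled. The possible sets of complete blocks are exactly the independent sets of the graph. Approximating the largest one within a factor $\ell^{1-\epsilon}$ is NP-hard [26].

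Let
$$
A_k=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad b_{(v,j)}=\begin{bmatrix}1\\1\end{bmatrix}\ \ (j<\ell),\qquad b_{(v,\ell)}=\begin{bmatrix}1\\0\end{bmatrix}.
$$
Within a block, let $\xi$ be the initial value of the second state. It is an entry of $x_0$ or of some $w_k$, unaffected by the inputs. Let $z_j$ be the first state after step $j$. Up to additive noise,
$$
z_1=\xi-u_1,\qquad z_j=-u_{j-1}-u_j\quad(j\ge2).
$$

*Part 1.* Let all entries of $x_0$ and the $w_k$ be independent. Give each $\xi$ variance one and all other entries variance $\ell^{-6}$. Use diagonal weights: $1$ on $z_1$, $\ell^3$ on $z_2,\dots,z_\ell$, and $\ell^{-6}$ on all other states and on the inputs.

An idle block costs $1+O(\ell^{-2})$. In a complete block, the feedback $u_j=(-1)^{j-1}\xi$ lowers the cost to $O(\ell^{-2})$. If input $j$ is missing, then under any feedback $\sum_{l\le j}(-1)^{l-1}z_l$ equals $\xi$ plus independent noise. By the Cauchy–Schwarz inequality, that block costs at least $1/(1+\ell^{-2})$. Hence $F(\mathcal S)$ equals the number of complete blocks up to $O(1/\ell)$.

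*Part 2.* Let every $\xi$ equal one and all other entries of $x_0$ and the $w_k$ equal zero. Take $Q_k=I$ and $r_i=r$, and impose $z_j=0$ for $j\ge2$. The uncontrolled trajectory satisfies these bounds.

The bounds force $u_j=(-1)^{j-1}u_1$. An incomplete block must therefore be idle, while a complete block gains
$$
\max_u\big[2u-\ell(1+r)u^2\big]=\frac1{\ell(1+r)}.
$$
So $F(\mathcal S)$ is proportional to the number of complete blocks. Finally, $K\succeq rI$ is nonnegative with row sums at most $r+5$. Thus $1+5/r$ is a cancellation index, and it suffices to take $r\ge5/\epsilon$. ∎

## VI. CONCLUSION

We analyzed control scheduling through cancellation between inputs rather than diminishing returns. With unrestricted inputs, two states already rule out a constant ratio unless $\mathrm{P}=\mathrm{NP}$. For positive systems with one-sided inputs, the approximation threshold under one matroid is exactly $1/2$, even with Gaussian noise, saturation, and nonlinear feedback. For fixed $P$ and no noise, $M$ state bounds met by the uncontrolled trajectory change this threshold to $\Theta(\log\log M/\log M)$. The exact constant for $P\ge2$ remains open, as does the question of whether Theorem 1 holds in time polynomial in $1/\epsilon$.

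## APPENDIX: PROOF OF LEMMA 2

Write $|X|_2=(\mathbb EX^2)^{1/2}$. The letter $C$ denotes quantities bounded by a fixed polynomial in $m$, $\nu$, and $T$. Note that $1/T\le\lambda\le\omega\le2\nu$. Let
$$
\phi_i(a)=\max_{s\in U_i}(2as-d_is^2)\ge0,
$$
so that $F(\{i\})=\mathbb E\phi_i(c_i)$.

**Single inputs.** We claim that
$$
|\phi_i(c_i)|_2\le14\,\Gamma. \tag{9}
$$
This is clear if $c_i$ is deterministic. Otherwise, by Assumption 1 and a change of sign, we may write $c_i=\mu+\sigma\xi$ with $\mu,\sigma\ge0$ and $\xi$ standard normal, where $U_i$ extends at least as far to the right as to the left.

Then $\phi_i(a)\le\phi_i(|a|)$, and $\phi_i$ is nondecreasing on $[0,\infty)$. Also $\phi_i(\rho a)\le\rho^2\phi_i(a)$ for $\rho\ge1$. With $\phi=\phi_i(\mu+\sigma)$, these facts give
$$
\mathbb E\phi_i(c_i)^2\le\phi^2\,\mathbb E\max\{1,\xi^4\}\le4\phi^2,\qquad\mathbb E\phi_i(c_i)\ge\Pr[\xi\ge1]\,\phi\ge0.15\,\phi .
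$$
This proves (9). It also shows that $\Gamma$ can be computed up to a constant factor.

**Moments of the iterates.** Splitting $d_is^2$ into halves, and applying the Cauchy–Schwarz inequality, give respectively
$$
\phi_i(a+a')\le2\phi_i(a)+2a'^2/d_i,\qquad(Kz)_i^2\le d_i\|z\|^2. \tag{10}
$$
Let $\Phi=\sum_i\phi_i(g_i)$. For $z\in U$ and $\rho\in(0,1]$, we have $2g_i\rho z_i-d_i\rho^2z_i^2\le\phi_i(g_i)$. Together with (2), this gives
$$
2g^\top z\le\rho\nu\|z\|^2+\Phi/\rho .
$$
Taking $\rho=\min\{1,\lambda/(2\nu)\}$ shows that
$$
z\in U,\quad\lambda\|z\|^2\le2g^\top z\quad\Longrightarrow\quad\|z\|^2\le C\Phi. \tag{11}
$$
Since $\psi\ge0$, this applies to the maximizer in (5) and, by Lemma 1, to $\hat v$.

Let $E_t=(\mathbb E\|v^t\|^4)^{1/2}$. Each $y^{k,l}$ has the law of $y$ and is independent of the earlier rounds. Hence (9) and (10) give $|\Phi|_2\le C(\Gamma+E_t)$. By (11) and convexity, $\Gamma+E_{t+1}\le C(\Gamma+E_t)$. Since $E_0=0$, in every round
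$$
E_t+|\Phi|_2\le C^{O(T)}\Gamma. \tag{12}
$$

**Error in the gradient.** Given $y$ and the earlier rounds, $g_i$ is an average of $L$ independent terms with mean $\bar g_i$. By (10),
$$
\mathbb E(g_i-\bar g_i)^2\le\omega^2d_iE_t/L .
$$
Moreover, $d_i\hat v_i^2\le\nu\|\hat v\|^2\le C\Phi$. The Cauchy–Schwarz inequality and (12) now give
$$
2\,\mathbb E\big|(g-\bar g)^\top\hat v\big|\le C^{O(T)}\Gamma/\sqrt L .
$$

**Error in step 2.** In the control setting $\Theta$ is a single point, so let $\chi=1$. Let $z$ attain the maximum in (5) at $\theta$, and put $p=4\lambda\nu^2Kz$. Linearizing the last term of (5) at $z$ gives, for every $\theta'\in\Theta$,
$$
\psi(\theta',g)\le4\lambda\nu^2\|z\|^2+\sum_i\theta'_i\,\phi_i(g_i-p_i).
$$
Equality holds at $\theta'=\theta$, by first-order optimality of $z$. Thus $\psi(\cdot,g)$ is concave, with supergradient $(\phi_i(g_i-p_i))_i$. By (10) and (11), the Euclidean norm of this vector is at most $C\Phi$, uniformly in $\theta$.

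Run $L$ steps of projected stochastic supergradient ascent on $\Theta$, each with a fresh sample of $y$, and let $\hat\theta$ be the average iterate. The diameter of $\Theta$ is at most $\sqrt m$. For step size $\eta$, the standard bound [27], averaged over the stored samples, is
$$
\mathbb E\psi(\theta^\circ,g)-\mathbb E\psi(\hat\theta,g)\le\frac m{2\eta L}+\frac\eta2\,C^2|\Phi|_2^2 .
$$
Choosing $\eta$ from (12) makes the right side at most $C^{O(T)}\Gamma/\sqrt L$. Taking $L=C^{O(T)}/\delta^2$ bounds the sum of the two errors by $\delta\Gamma$. ∎
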